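# Sharp Per-Starting-Point Plausibility Bounds for Diffusion Models from the Training Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

A diffusion model is trained on an average over noisy inputs, but it is often run from one fixed input. Nguyen and Lauw recently bounded the resulting error under a uniform score-error bound on a ball, Lipschitz scores and a Poincaré inequality. We remove all three hypotheses. For DDPM with a clipped denoiser, the usual $L^2$ training error $\varepsilon$ controls the output from *every* start, with universal constants and first-order discretization error. Fixing the start adds one term, which is quadratic in the initial signal strength and decays only logarithmically in $\varepsilon$. A matching lower bound determines its order in high dimension. For data with no dominant direction we also find a sharp threshold. Plausibility is guaranteed when $\eta_T\|x\|R<(1-c)\log(1/\varepsilon)$ and can fail completely when $\eta_T\|x\|R>(1+c)\log(1/\varepsilon)$. Here $x$ is the start, $R$ is the data radius, and $\eta_T\approx e^{-T}$ for the Ornstein–Uhlenbeck process.

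## 1 Introduction

Diffusion models generate samples by reversing a noising process with a learned denoiser [Ho et al., 2020]. From a Gaussian start, a small $L^2$ training error guarantees an accurate output law [Chen et al., 2023, Benton et al., 2024]. Editing methods such as SDEdit [Meng et al., 2022] instead denoise one given input $x$. Their output law $\mathcal H^x$ is a single component of the mixture covered by that theory.

**The coverage gap.** Nguyen and Lauw [2026, Theorem 1] bound the distance $W_1(q,\mathcal H^x)$ to the data law $q$ by a conditioning cost, a stopping cost and a generation cost. They assume that the score error is uniformly small on a ball, which training does not provide. They also require Lipschitz true and learned scores, a Poincaré inequality, a constant diffusion coefficient, and $\eta_T\|x\|K_q\le1$, where $K_q$ is a sub-Gaussian radius. Their discretization error has order $\sqrt h$, and the bounds on its constants grow exponentially with the Lipschitz constants and the horizon.

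There is a real obstacle to using the training loss instead. A trajectory from a fixed point spends its first steps in a region that training almost never visits, so the loss says little about the network there. This raises two questions.

1. **Price.** How much accuracy is lost when the start is fixed and only the training loss is known?
2. **Horizon.** How much noise is needed before every start gives a plausible output?

### 1.1 Contributions

- **A bound for every start from the training loss** (Theorem 1). The learned denoiser need only be measurable and clipped. The bound covers time-varying noise schedules, has universal constants, and is first order in the step size up to a logarithm. It also controls total variation to the early-stopped posterior.
- **A matching lower bound** (Theorem 2). In high dimension, score error contributes exactly $\Theta(\min\{1,\varepsilon+R^2\tau(x)\})$ in the worst case, where $\tau(x)$ is an explicit *blind time*. This holds even when the conditioning cost is zero.
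- **A sharp initialization threshold** (Theorem 3). For data with no dominant direction, the constant $1$ in an initialization condition $\eta_T\|x\|R\le1$ can be raised to $(1-c)\log(1/\varepsilon)$. It cannot be raised to $(1+c)\log(1/\varepsilon)$ for any data law.

**Scope.** The theorems concern bounded data and the ancestral DDPM update. Corollary 2 treats unbounded data. It also treats the Euler–Maruyama update of Nguyen and Lauw, for which we obtain polynomial constants but only order $\sqrt h$.

## 2 Related Work

**Mixture-level theory.** Chen et al. [2023] and Benton et al. [2024] prove polynomial bounds under $L^2$ score error. First-order rates for DDPM-type samplers appear in Li and Yan [2024], Jain and Zhang [2025] and Jiao et al. [2025]. Chen et al. [2026] reach high accuracy with a different sampler, and Giapitzakis et al. [2026] reduce the accumulation of score error. These results average over the start. Our Lemma 5 adapts the "flow, then add noise" comparison of Jain–Zhang and Jiao et al., and its rate is not new at the mixture level.

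**Other initializations.** The closest result is that of Nguyen and Lauw [2026], whose decomposition through the posterior we keep. Strasman et al. [2026] prove that the reverse chain forgets its initial law when the data score is dissipative. Their score error is measured under the sampler's own law. Bruna and Han [2024] measure it along the posterior path. Neither quantity is the training loss.

**Hidden score errors.** Lee et al. [2022] transfer $L^2$ error by a $\chi^2$ change of measure from a warm start. A point mass is not warm, and our main task is to control the time until it becomes so. Zhou [2026] shows that small training error need not give Wasserstein convergence, and that projecting the denoiser restores it at the mixture level. Our lower bounds are quantitative relatives of the backdoors of Chou et al. [2023]. We also use stochastic localization [Eldan, 2013, Montanari, 2023] and the telescoping argument of Talay and Tubaro [1990].

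## 3 Setting and Preliminaries

**Forward process and sampler.** Let $\mathrm d\bar X_r=-\rho(r)\bar X_r\,\mathrm dr+g(r)\,\mathrm dB_r$ with $\bar X_0=X\sim q$. The coefficients are continuous, with $\rho\ge0$ and $g>0$ on $(0,T]$. This includes the OU, VP, Sub-VP and VE processes. Write $\bar X_r\mid X\sim\mathcal N(\alpha_rX,\sigma_r^2I_d)$ and $\eta_r=\alpha_r/\sigma_r^2$. We stop at $r_{\min}>0$, where the coefficients are denoted $\alpha_*,\sigma_*$.

Use the signal-to-noise ratio $s=\alpha_r^2/\sigma_r^2$ as time and put $Y_s=\eta_r\bar X_r$. Brownian time inversion gives $Y_s=sX+W_s$, with $W$ a Brownian motion independent of $X$. The posterior given $Y_s=z$ is
$$\pi_{s,z}(\mathrm dv)\propto e^{\langle z,v\rangle-s\|v\|^2/2}\,q(\mathrm dv),$$
and its mean is the denoiser $m_s(z)$.

Take a grid $s_0<\dots<s_N$ from $r=T$ to $r=r_{\min}$. Put $h_k=s_{k+1}-s_k$ and $t_k=s_k-s_0$. With learned denoisers $\hat m_k$ and independent standard Gaussians $\xi_k$, the sampler is
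$$\hat Y_0=y:=\eta_Tx,\qquad \hat Y_{k+1}=\hat Y_k+h_k\hat m_k(\hat Y_k)+\sqrt{h_k}\,\xi_k. \tag{1}$$
This is the DDPM update with the posterior variance of Ho et al. [2020]. The corresponding score is $s_\theta(v,r)=(\alpha_r\hat m_k(\eta_rv)-v)/\sigma_r^2$.

**Key distributions.** The output law $\mathcal H^x$ is that of $\alpha_*\hat Y_N/s_N$. The posterior is $q^x=\pi_{s_0,y}$, and $q^x_*$ is the law of $\bar X_{r_{\min}}$ given $\bar X_T=x$. The data have mean $\mu_q$ and covariance $\Sigma_q$. We write $B_R$ for the centered ball and $\Delta_k=\hat m_k-m_{s_k}$. In bounds, $c,C>0$ are universal constants.

**Assumptions.**

| # | Name | Statement |
|---|---|---|
| 1 | Bounded data | $q(B_R)=1$ |
| 2 | Clipping | each $\hat m_k:\mathbb R^d\to B_R$ is measurable |
| 3 | Training loss | $\sum_kh_k\mathbb E\lVert\Delta_k(Y_{s_k})\rVert^2\le\varepsilon^2$, with $0<\varepsilon\le1/e$ |
| 4 | Grid | $h_k\le\kappa(R^{-2}+t_k)$ with $\kappa\le1/4$; also $R^2t_N\ge4$, $s_N\ge2s_0$, $\alpha_*\ge1/2$ |

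The sum in Assumption 3 discretizes the usual loss $\int g^2\,\mathbb E\|s_\theta-\nabla\log q_r\|^2\mathrm dr$. Projecting a denoiser onto $B_R$ never increases it. Assumption 4 can be met with $O(\kappa^{-1}\log(R^2t_N))$ steps. Set
$$\ell=\log(1/\varepsilon),\qquad \mathsf D=\kappa d\sqrt{\log(R^2t_N/\kappa)}.$$

**Definition 1** (Blind time). *The blind time of a start $x$ is*
$$\tau(x)=\tau_1+\tau_2,\qquad \tau_1=\frac{\eta_T^2\|x\|^2}{\ell},\qquad \tau_2=s_0\sqrt{\frac d\ell}.$$

## 4 Plausibility via Coverage

### 4.1 Statement

**Theorem 1** (Plausibility from every start). *Under Assumptions 1–4, every $x\in\mathbb R^d$ satisfies*
$$\boxed{\mathrm{TV}(\mathcal H^x,q^x_*)\le\mathcal E(x):=C\big(\varepsilon+\mathsf D+R^2\tau(x)\big)} \tag{2}$$
*and*
$$\boxed{\big|W_1(q,\mathcal H^x)-W_{\rm init}\big|\le W_{\rm stop}+2R\,\mathcal E(x).} \tag{3}$$
*Here $W_{\rm init}=W_1(q,q^x)$ and*
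$$W_{\rm stop}=3\sigma_*\sqrt d+(1-\alpha_*)R+(\|y\|+s_0R)/s_N.$$
*With $b(x)=R\|y\|+R^2s_0/4$ and $c_q=\sup_{f\in\mathrm{Lip}_1}\mathrm{Var}_qf$,*
$$W_{\rm init}\le\min\Big\{Rb,\ e^{2b}\sqrt{c_q}\Big(\eta_T\sqrt{x^{\mathsf T}\Sigma_qx}+R^2s_0/4\Big)\Big\}. \tag{4}$$
*If the expectation in Assumption 3 is instead conditional on $\bar X_T=x$, then (2) holds without the term $R^2\tau(x)$ and without Assumption 2.*

The constant $c_q$ is at most $\operatorname{tr}\Sigma_q$. It is also at most the Poincaré constant used by Nguyen and Lauw, which may be infinite. The last sentence of the theorem covers uniform bounds on the score error.

**Corollary 1** (OU summary). *For OU with $T\ge1$, $r_{\min}\le1/2$ and $b(x)\le1$,*
$$W_1(q,\mathcal H^x)\lesssim e^{-T}\sqrt{c_q\,x^{\mathsf T}\Sigma_qx}+\sqrt{dr_{\min}}+r_{\min}(R+\|x\|)+R(\varepsilon+\mathsf D)+e^{-2T}R^3\Big(1+\frac{\|x\|^2}\ell+\sqrt{\frac d\ell}\Big).$$

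Thus the blind term decays at twice the exponential rate of the conditioning bound.

**Corollary 2** (Extensions).

*(a) Let $q$ have a finite second moment, with $\Upsilon:=\mathbb E[\|X\|^2;\|X\|>R]\le R^2/2$. Put $q_R=q(\cdot\mid B_R)$. If unclipped denoisers satisfy Assumption 3 for $q$, their projections onto $B_R$ have loss at most $\varepsilon_R^2$ for $q_R$, where $\varepsilon_R=\sqrt2\,\varepsilon+\sqrt{8t_N\Upsilon}$. Hence Theorem 1 applies to $q_R$ when $\varepsilon_R\le1/e$, and $W_1(q,q_R)\le2\Upsilon/R$.*

*(b) For OU, take uniform steps $h\le r_{\min}/4\le1/8$ in $r$. Let $\mathcal H^x_{\rm EM}$ be the Euler–Maruyama output with the same clipped denoisers. Then*
$$\mathrm{TV}(\mathcal H^x_{\rm EM},\mathcal H^x)\le C\sqrt{dh(T+1/r_{\min})}+Ch\sqrt T(\|x\|+R).$$
*This grid has $\kappa\le C(1+R^2s_0)h/r_{\min}$. After adding the displayed bound to $\mathcal E(x)$, (2) holds for Euler–Maruyama. So does the upper bound in (3), once the output is projected onto $B_R$.*

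If $\mathbb Ee^{\|X\|^2/2K_q^2}\le2$, as Nguyen and Lauw assume, then $\Upsilon\le8K_q^2e^{-R^2/4K_q^2}$. Truncation then costs only logarithmic factors in $R$.

### 4.2 Proof sketch

The full proof is in Appendix B. Rescale so that $R=1$, and divide the run by elapsed time $t$.

**Step 1. Blind phase, $t\lesssim\tau$.** Here we do not use the loss. Clipping limits the accumulated drift error to $O(\tau)$, and the exact remaining dynamics is Lipschitz in total variation (Lemma 3). This phase therefore costs $O(\tau+\kappa)$. A comparison of path laws would give only $\sqrt\tau$.

**Step 2. Coverage, $\tau\lesssim t\lesssim1$.** Whatever the network does, the sampler's $\chi^2$ divergence from the training marginal is at most $C\exp(C\ell\tau/t)$ (Lemma 4). Once $t$ is a large multiple of $\tau$, this is a small power of $1/\varepsilon$, and the training loss can be used.

**Step 3. Restart, $t\gtrsim1$.** Given its current position, the exact process is a fresh localization process for a posterior. Its discretization error is bounded uniformly over that position (Lemma 5). One more change of measure handles the remaining score error.

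## 5 Sharpness and the Safe Horizon

### 5.1 Statement

**Theorem 2** (The blind term is necessary). *Let $d\ge2$ and $0<\varepsilon\le1/e$. Fix any grid satisfying Assumption 4 and any start with $\tau(x)\ge48s_0$. There are a two-point law $q$ with $q^x=q$ and Lipschitz denoisers, satisfying Assumptions 1–3, such that*
$$\boxed{\min\Big\{\mathrm{TV}(\mathcal H^x,q_*^x),\ \frac{W_1(q,\mathcal H^x)}R\Big\}\ge c\min\{1,\varepsilon+R^2\tau(x)\}.}$$

The condition on $\tau$ holds for every start when $d\ge48^2\ell$. In any dimension, it holds when $\|x\|^2\ge48\ell\sigma_T^2$.

Two-point data are very sensitive to drift along one direction. Data with no such direction tolerate much shorter horizons. Let $\mathcal W(x)$ be the supremum of $W_1(q,\mathcal H^x)/R$ over denoisers satisfying Assumptions 2 and 3.

**Theorem 3** (Sharp threshold). *Consider a sequence of instances with $d\to\infty$ that satisfy Assumptions 1 and 4. Let $S$ be a centered sphere of starts with radius at least $\sigma_T\sqrt d/2$, and put $a=\eta_T\|x\|R$ for $x\in S$. Suppose that*
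$$a\to\infty,\qquad a+\ell+\log(R^2t_N)=o(d),\qquad \ell\mathsf D+(1-\alpha_*)+\sigma_*\sqrt d/R\to0.$$

*(i) If $\limsup a/\ell<1$ and $\|\mathbb EXX^{\mathsf T}\|_{\rm op}\le\varepsilon^3R^2$, then $\sup_{x\in S}\mathcal W(x)\to0$.*

*(ii) If $\liminf a/\ell>1$, then for any data laws, $\mathcal W(x)\ge1-o(1)$ on a $1-o(1)$ fraction of $S$.*

For example, take OU with $q$ uniform on $\{\pm1\}^d$, $R=\|x\|=\sqrt d$, and $d^{-1/3}\le\varepsilon\to0$. The transition occurs at
$$T^\star=\log d-\log\log(1/\varepsilon),$$
within a window of width $o(1)$. In contrast, Pinsker's inequality gives $\mathrm{TV}(q,q^x)\le\eta_T\sqrt d/2$. The exact posterior has therefore already forgotten $x$ once $T-\frac12\log d\to\infty$.

### 5.2 Proof sketch

Full proofs are in Appendices C and D. Again take $R=1$.

**Step 1. Hiding a bias.** During the blind time, a half-space or a ball holds half of the sampler's mass but only $\varepsilon^2$ of the training mass. A bias placed there shifts the trajectory by order $\tau$. The exact denoiser turns this shift into an error in the mode weights.

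**Step 2. Locating the threshold.** A clipped drift can carry the sampler $a+t$ away from a centered Brownian path. The Gaussian cost of that displacement is $(a+t)^2/(2t)$, with minimum $2a$ at $t=a$. If $e^{-2a}\ll\varepsilon^2$, the whole path can be hidden from training. If $e^{-2a}\gg\varepsilon^2$, the training loss controls every clipped sampler from time $a$ onward.

### 5.3 Three regimes and diversity

Suppose $\|x\|\asymp\sigma_T\sqrt d$ and $d\gg\ell$, so that $R^2\tau\asymp a^2/\ell$. When stopping and discretization errors are negligible, the theorems give three regimes under their respective hypotheses.

- *Safe* ($a\ll\sqrt\ell$). The sampler tracks the posterior for every data law.
- *Data-dependent* ($\sqrt\ell\lesssim a\le(1-c)\ell$). Two-point data can fail, while data with no dominant direction stay plausible.
- *Unsafe* ($a\ge(1+c)\ell$). For every data law, the training loss fails to certify most starts.

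Because the blind term is second order in $\eta_T$, Theorem 1 also yields a diversity certificate at long horizons.

**Corollary 3** (Diversity). *Under Assumptions 1–4, if $b(x),b(x')\le\bar b\le1$, then*
$$\mathrm{TV}(\mathcal H^x,\mathcal H^{x'})\ge\tfrac12\eta_T\,\mathbb E|\langle x-x',X-\mu_q\rangle|-C\bar b^2-\mathcal E(x)-\mathcal E(x').$$

For OU with fixed data and starts, this has order $e^{-T}$, provided that $\langle x-x',X\rangle$ is not constant and $\varepsilon+\mathsf D=o(e^{-T})$.

## 6 Discussion

**Meaning of the lower bounds.** The networks in Theorems 2 and 3 are chosen with knowledge of the start. They show what the training loss can certify for sampler (1). They do not show that ordinary training produces such networks.

**Open questions.** We do not claim that $\mathsf D$ is optimal, or that the blind term is sharp when $\tau<48s_0$. Guidance and general measurement operators are not covered.

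**Conclusion.** With a clipped denoiser, the loss used in mixture-level theory also controls every individual start. In high dimension, the worst-case additional cost has order $\min\{1,R^2\tau(x)\}$.

## A Conventions and Standard Facts

**Scaling.** Dividing the forward process by $R$ replaces $(s,y,\tau)$ by $(R^2s,Ry,R^2\tau)$. It preserves $\varepsilon$, $\kappa$ and total variation, and it divides $W_1$ by $R$. We take $R=1$ in Appendices B–D.

**Localization.** Let $X\sim\pi$ be supported in $B_1$. Put $V_u=uX+W_u$ and $\bar m_u(V_u)=\mathbb E[X\mid V_u]$. We use the following standard facts [Eldan, 2013, Montanari, 2023, Benton et al., 2024]. The process $V$ solves $\mathrm dV_u=\bar m_u(V_u)\mathrm du+\mathrm dB_u$, and $\bar m_u(V_u)$ is a martingale. The function $M(u)=\mathbb E\operatorname{tr}\mathrm{Cov}(X\mid V_u)$ satisfies
$$M(u)\le d/u,\qquad -M'(u)=\phi(u):=\mathbb E\operatorname{tr}\big[\mathrm{Cov}(X\mid V_u)^2\big]\le1. \tag{5}$$
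By Bayes' rule, given $Y_s=z$, the process $Y_{s+u}-z$ has this form with $\pi=\pi_{s,z}$ and $\bar m_u(v)=m_{s+u}(z+v)$.

**Notation.** Let $p_s$ be the density of $Y_s$ and $\varphi_s$ that of $\mathcal N(0,sI)$. Let $K_j(z)$ be the law of $Y_{s_N}$ given $Y_{s_j}=z$. Let $\hat K_j(z)$ be the law of $\hat Y_N$ given $\hat Y_j=z$, and $\mathcal H_{j,z}$ the corresponding output law. Define
$$\mathcal L_j(z)=\sum_{k\ge j}h_k\,\mathbb E\big[\|\Delta_k(Y_{s_k})\|^2\mid Y_{s_j}=z\big].$$
Assumption 3 gives $\int\mathcal L_j\,p_{s_j}\le\varepsilon^2$.

## B Full Proof of Theorem 1

### B.1 Lemmas

**Lemma 1** (Conditioning cost). *Inequality (4) holds.*

*Proof.* The function $F(v)=\langle y,v\rangle-s_0\|v\|^2/2$ has oscillation at most $2b$ on $B_1$. For $0\le\lambda\le1$, let $q_\lambda\propto e^{\lambda F}q$. For a 1-Lipschitz $f$,
$$\Big|\frac{\mathrm d}{\mathrm d\lambda}\mathbb E_{q_\lambda}f\Big|=|\mathrm{Cov}_{q_\lambda}(f,F)|\le\sqrt{\mathrm{Var}_{q_\lambda}f\cdot\mathrm{Var}_{q_\lambda}F}.$$
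The right side is at most $b$. Since $q_\lambda\le e^{2b}q$, it is also at most $e^{2b}\sqrt{c_q\mathrm{Var}_qF}$. Finally, $\sqrt{\mathrm{Var}_qF}\le\sqrt{y^{\mathsf T}\Sigma_qy}+s_0/4$. Integrate in $\lambda$ and use Kantorovich duality. □

**Lemma 2** (Stopping cost). *For all $j<N$ and $z$,*
$$W_1(\mathcal H_{j,z},\pi_{s_j,z})\le2\,\mathrm{TV}(\hat K_j(z),K_j(z))+3\sigma_*\sqrt d+1-\alpha_*+(\|z\|+s_j)/s_N.$$

*Proof.* Put $u=s_N-s_j$. Both endpoints have the form $z+uv+W_u$ with a random $v\in B_1$. After multiplication by $\alpha_*/s_N$, each has mean distance at most $\sigma_*\sqrt d$ from the unit ball centered at $\alpha_*z/s_N$. Projecting both onto that ball costs $2\sigma_*\sqrt d$. The projected laws are within $2\,\mathrm{TV}$ in $W_1$. For the exact endpoint, $v=X\sim\pi_{s_j,z}$, and
$$\mathbb E\|\alpha_*Y_{s_N}/s_N-X\|\le1-\alpha_*+(\|z\|+s_j)/s_N+\sigma_*\sqrt d.\qquad\square$$

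**Lemma 3** (One-step sensitivity). *Let $f:\mathbb R^d\to[0,1]$ be measurable, and put $f_k(z)=\int f\,\mathrm dK_k(z)$. If $s_N-s_{k+1}\ge1$, then*
$$\big|\mathbb E[f_{k+1}(\hat Y_{k+1})\mid\hat Y_k=z]-f_k(z)\big|\le h_k\|\Delta_k(z)\|+h_k^2.$$

*Proof.* Put $u=s_N-s_{k+1}$. Given $Y_{s_{k+1}}=z$, the pair $(X,Y_{s_N})$ has law $\pi_{s_{k+1},z}(\mathrm dv)\,\varphi_u(w-z-uv)\,\mathrm dw$. Its logarithmic derivative in $z$ along a unit vector $\omega$ is
$$Q=\langle\omega,\ X-m_{s_{k+1}}(z)+W_u/u\rangle.$$
Its second logarithmic derivative is $-\mathrm{Var}\langle\omega,X\rangle-1/u=-\mathbb EQ^2$. Here $\mathbb EQ=0$ and $\mathbb EQ^2\le2$. Therefore
$$|\partial_\omega f_{k+1}|=|\mathbb E(f-\tfrac12)Q|\le1,\qquad|\partial^2_\omega f_{k+1}|=|\mathbb E(f-\tfrac12)(Q^2-\mathbb EQ^2)|\le2.$$
The function $\tilde f=f_{k+1}*\varphi_{h_k}$ obeys the same bounds. The quantity to be bounded is
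$$\big|\tilde f(z+h_k\hat m_k(z))-\mathbb E_{X\sim\pi_{s_k,z}}\tilde f(z+h_kX)\big|.$$
Compare both terms with $\tilde f(z+h_km_{s_k}(z))$. The first differs by at most $h_k\|\Delta_k(z)\|$. In the second, the linear Taylor term has mean zero and the remainder is at most $h_k^2$. □

**Lemma 4** (Coverage). *For $k\ge1$, the density $\hat p_k$ of $\hat Y_k$ satisfies*
$$\chi_k:=\int\frac{\hat p_k^2}{p_{s_k}}\le\exp\Big(7s_k+\frac{3\|y\|^2}{t_k}+\frac{ds_0^2}{t_k^2}\Big).$$

*Proof.* Write $t=t_k$, $s=s_k$, $\nu=\varphi_t(\cdot-y)$ and $\gamma=\varphi_s(\cdot-s\mu_q)$.

Compare (1) with the driftless walk from $y$. Under that walk, the likelihood ratio of step $i$ has conditional fourth moment $e^{6h_i\|\hat m_i\|^2}\le e^{6h_i}$. Iterating and applying Jensen's inequality gives $\int(\hat p_k/\nu)^4\nu\le e^{6t}$.

Jensen's inequality also gives $p_s(z)\ge\exp\mathbb E\log\varphi_s(z-sX)\ge e^{-s/2}\gamma(z)$. By Cauchy–Schwarz,
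$$\chi_k\le e^{3t+s/2}\Big(\int\nu^3/\gamma^2\Big)^{1/2}.$$
With $v=s_0/t$, a Gaussian integral gives
$$\log\int\frac{\nu^3}{\gamma^2}=\frac{3\|y-s\mu_q\|^2}{t+3s_0}+\frac d2\log\frac{(1+v)^3}{1+3v}\le\frac{6\|y\|^2}t+6s+\frac32dv^2.$$
The last step uses $t+3s_0\ge s\ge t$ and $(1+v)^3\le(1+3v)(1+3v^2)$. Combine the two displays. □

**Lemma 5** (Restarted generation). *If $\bar\kappa:=\kappa(1+t_j)\le1$, then for every $z$, and without Assumption 2,*
$$\mathrm{TV}(\hat K_j(z),K_j(z))\le\sqrt{\mathcal L_j(z)}+C(1+t_j)\mathsf D.$$

*Proof.* Use the localization process $V$ of $\pi_{s_j,z}$ and the times $u_k=s_k-s_j$. Then $h_k\le\bar\kappa(1+u_k)$. We construct a Markov chain with the marginals of $V_{u_k}$ and bound its KL divergence from the sampler, translated by $-z$, using the chain rule.

For one step write $u=u_k$, $h=h_k$ and $E_k=h\,\mathbb E\|\Delta_k(z+V_u)\|^2$. Note that $\sum_kE_k=\mathcal L_j(z)$.

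**(i) Steps with $u\le\bar\kappa$.** Use the exact transition of $V$. By Girsanov's theorem, the martingale property and (5), the step costs at most
$$E_k+\int_u^{u+h}\mathbb E\|\bar m_w(V_w)-\bar m_u(V_u)\|^2\mathrm dw\le E_k+h^2/2.$$
These steps end by time $3\bar\kappa$, so their $h^2$ terms sum to at most $9\bar\kappa^2$.

**(ii) Steps with $u>\bar\kappa$.** Now $h\le2u$. For $0\le w\le h$ and an independent standard Gaussian $G$, put
$$Z_w=(u+w)X+\sqrt u\,G,\qquad v_w(\cdot)=\mathbb E[X\mid Z_w=\cdot\,].$$
The field $v_w$ is smooth, bounded and Lipschitz, and the law of $Z_w$ solves its continuity equation. Its flow $\Psi_w$ therefore carries the law of $V_u$ to that of $Z_w$. Use the transition $\zeta\mapsto\Psi_h(\zeta)+\sqrt h\,\xi$, which carries the law of $V_u$ to that of $V_{u+h}$.

Let $A_w=(\partial_wv_w+v_w\cdot\nabla v_w)(Z_w)$ be the acceleration of the flow. Since $v_0=\bar m_u$, Taylor's formula and the KL formula for Gaussians bound the cost of the step by
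$$E_k+\frac{h^2}3\int_0^h\mathbb E\|A_w\|^2\mathrm dw. \tag{6}$$
Along the flow, the log-likelihood $-\|\zeta-(u+w)X\|^2/(2u)$ has derivative $\langle\zeta-(u+w)X,\ X-v_w\rangle/u$. Differentiating the posterior mean gives
$$A_w=u^{-1/2}\,\mathbb E\big[(X-v_w)\langle X-v_w,G\rangle\mid Z_w\big].$$
Put $\beta=(u+w)/\sqrt u$, so that $u\le\beta^2\le u+4h\le9u$.

**(iii) Acceleration for $\bar\kappa<u<1$.** Let $(X',G')$ be a conditionally independent copy of $(X,G)$ given $Z_w$. Since $\beta X+G=\beta X'+G'$,
$$\langle X-X',G\rangle=\langle X,G\rangle-\langle X',G'\rangle-\beta\langle X',X'-X\rangle.$$
This has $L^2$ norm at most $2+2\beta\le8$. Its conditional mean given $(X,G)$ is $\langle X-v_w,G\rangle$. Conditional Cauchy–Schwarz then gives $\mathbb E\|A_w\|^2\le64/u$. The second terms of (6) over these steps sum to at most $C\bar\kappa^2\sum h_k/u_k\le C\bar\kappa^2\log(3/\bar\kappa)$.

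**(iv) Acceleration for $u\ge1$.** Let $\bar G$ and $\Gamma$ be the conditional mean and covariance of $G$ given $Z_w$. Since $X-v_w=-(G-\bar G)/\beta$,
$$\sqrt u\,\beta^2A_w=\mathbb E[(G-\bar G)(\|G\|^2-d)\mid Z_w]-\Gamma\bar G.$$
The squared norm of the first term is at most $\|\Gamma\|_{\rm op}\mathbb E[(\|G\|^2-d)^2\mid Z_w]$. Its mean is at most $Cd(\mathbb E\|\Gamma\|_{\rm op}^2)^{1/2}$. For the second term, use $\|\Gamma\|_{\rm op}\le\mathbb E[\|G\|^2\mid Z_w]$, Cauchy–Schwarz and Jensen:
$$\mathbb E\|\Gamma\bar G\|^2\le2d\,\mathbb E\|\Gamma\|_{\rm op}^2+\big(\mathbb E\|G\|^8\cdot\mathbb E(\|G\|^2-2d)_+^2\big)^{1/2}.$$
The last summand is at most $C$, because the chi-squared tail is exponentially small in $d$. Also $\mathbb E\operatorname{tr}\Gamma^2=\beta^4\phi(\beta^2)$. Hence
$$\mathbb E\|A_w\|^2\le Cd\,u^{-3}\big(1+\beta^4\phi(\beta^2)\big).$$
Substitute $\lambda=\beta^2$, for which $\mathrm d\lambda/\mathrm dw\ge2$. The second term of (6) is at most
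$$Cd\,h^2\int_u^{u+4h}\lambda^{-3}\big(1+\lambda^2\phi(\lambda)\big)\mathrm d\lambda.$$
For fixed $\lambda$, the steps with $\lambda\in[u_k,u_k+4h_k]$ have length at most $2\bar\kappa\lambda$. They lie in an interval of length $10\bar\kappa\lambda$, so their squared lengths sum to at most $20\bar\kappa^2\lambda^2$. The total over these steps is therefore at most
$$C\bar\kappa^2d\int_1^{9t_N}\big(\lambda^{-1}+\lambda\phi(\lambda)\big)\mathrm d\lambda\le C\bar\kappa^2d^2\log t_N,$$
by integration by parts and (5).

Altogether, $\mathrm{KL}(K_j(z)\|\hat K_j(z))\le\mathcal L_j(z)+C\bar\kappa^2d^2\log(t_N/\kappa)$. Apply Pinsker's inequality. □

### B.2 Proof of Theorem 1

We may assume $\tau\le1/34$, since otherwise (2) is trivial. Let $I$ and $J$ be the first indices with $t_I\ge34\tau$ and $t_J\ge1$. Then
$$1\le I\le J<N,\qquad t_I\le34\tau+2\kappa,\qquad t_J\le2,\qquad h_k\le2\kappa\quad(k<J).$$
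Telescope Lemma 3 up to $J$, and apply Lemma 5 from $J$. Using $\|\Delta_k\|\le2$ for $k<I$ and $\sum_{k<J}h_k^2\le4\kappa$, we get
$$\mathrm{TV}(\mathcal H^x,q_*^x)\le2t_I+\sum_{I\le k<J}h_k\mathbb E\|\Delta_k(\hat Y_k)\|+\mathbb E\sqrt{\mathcal L_J(\hat Y_J)}+C\mathsf D.$$
By Cauchy–Schwarz and Assumption 3, the two middle terms are at most
$$\varepsilon\Big(\sum_{I\le k<J}h_k\chi_k\Big)^{1/2}+\varepsilon\sqrt{\chi_J}. \tag{7}$$

For $I\le k\le J$ we have $\tau\le t_k\le2$. Hence
$$\frac{\|y\|^2}{t_k}=\frac{\ell\tau_1}{t_k},\qquad\frac{ds_0^2}{t_k^2}=\frac{\ell\tau_2^2}{t_k^2}\le\frac{\ell\tau_2}{t_k},\qquad s_0\le\ell\tau\le\frac{2\ell\tau}{t_k}.$$
Lemma 4 gives $\chi_k\le e^{14}\exp(17\ell\tau/t_k)$. Thus $\chi_k\le Ce^{\ell/2}$ throughout this range, and $\chi_k\le C$ when $t_k\ge\ell\tau$.

The steps $k<J$ with $t_k<\ell\tau$ have total length at most $\ell\tau+2\kappa$. Also, $t_J<\ell\tau$ forces $\ell\tau>1$. So (7) is at most
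$$C\varepsilon\big(1+\ell e^{\ell/2}(\tau+\kappa)\big)^{1/2}\le C\varepsilon+C\sqrt{\varepsilon(\tau+\kappa)}\le C(\varepsilon+\tau+\kappa),$$
where we used $\varepsilon\ell e^{\ell/2}=\ell e^{-\ell/2}\le1$. Since $\kappa\le\mathsf D$, this proves (2).

Lemma 2 with $j=0$ and the triangle inequality give (3). Lemma 1 gives (4). The last assertion is Lemma 5 with $j=0$. □

## C Full Proof of Theorem 2

Choose a unit vector $\omega\perp x$ and let $q$ be uniform on $\{\pm\omega/2\}$. Then $q^x=q$ and $m_s(z)=\frac12\tanh(\langle z,\omega\rangle/2)\,\omega$. Let $J$ be the first index with $t_J\ge1$, so $t_J\le2$. Set
$$\hat m_k(z)=m_{s_k}(z)+\tfrac12\psi_k(z^\perp)\,\omega,$$
where $z^\perp$ is the projection onto $\omega^\perp$, $0\le\psi_k\le1$, and $\psi_k=0$ for $k\ge J$. Assumption 2 holds.

The orthogonal component has law $\mathcal N(0,s_kI)$ in training and $\mathcal N(y,t_kI)$ in the sampler. In the sampler it is independent of the noise along $\omega$. Assumption 3 holds if each $\psi_k^2$ has training mean at most $\varepsilon^2$. Define the injected shift
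$$\delta=\tfrac12\sum_{k<J}h_k\psi_k(\hat Y_k^\perp)\in[0,1].$$

**(i) A choice with $\mathbb E\delta\ge c\min\{1,\varepsilon+\tau\}$.** Taking $\psi_k\equiv\varepsilon$ for $k<J$ gives $\delta\ge\varepsilon/2$. It remains to give a choice with $\mathbb E\delta\ge c\min\{1,\tau\}$, since we may use the better of the two.

Set $\psi_k=0$ unless $k<J$ and $t_k\le\tau/48$. For those $k$ we have $s_k\le\tau/24\le\max(\tau_1,\tau_2)/12$. Let $\Theta(v)=\min\{1,v_+\}$.

If $\tau_1\ge\tau_2$, take
$$\psi_k(z)=\Theta\Big(\frac{\langle z,y\rangle}{\|y\|\sqrt{s_k}}-2\sqrt\ell\Big).$$
In training it is nonzero with probability at most $e^{-2\ell}=\varepsilon^2$. Since $\|y\|\ge3\sqrt{\ell s_k}$, it equals $1$ in the sampler with probability at least $1/2$.

If $\tau_2>\tau_1$, put $n=d-1$ and take
$$\psi_k(z)=\Theta\big(\sqrt n-1-2\sqrt\ell-\|z-y\|/\sqrt{s_k}\big).$$
For a standard Gaussian $G$ in $\mathbb R^n$ and any $v$, the variable $\|G-v\|$ has variance at most $1$, so its mean is at least $\sqrt n-1$. Gaussian concentration shows that $\psi_k\ne0$ with training probability at most $e^{-2\ell}$. Moreover,
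$$\sqrt n\big(1-\sqrt{t_k/s_k}\big)\ge\frac{\sqrt n\,s_0}{2s_k}\ge4\sqrt\ell\ge2\sqrt\ell+2.$$
So $\psi_k=1$ on $\{\|z-y\|^2\le nt_k\}$, which has sampler probability at least $1/2$.

In both cases the chosen steps cover $[0,\min\{1,\tau/48\}]$. This proves the claim.

**(ii) Moving the shift to the start.** Condition on the orthogonal noise. The coordinate $U_k=\langle\hat Y_k,\omega\rangle$ satisfies $U_0=0$ and
$$U_{k+1}=\Phi_k(U_k)+\tfrac12h_k\psi_k+B_{t_{k+1}}-B_{t_k},\qquad\Phi_k(v)=v+\tfrac12h_k\tanh(v/2),$$
with $B$ a scalar Brownian motion. The map $\Phi_k$ is odd, and $1\le\Phi_k'\le1+h_k/4$.

Let $U^w$ be the same chain without the $\psi_k$ terms, started at $w\ge0$. Then $U_J-U_J^0\ge\delta$ and $U_J^w-U_J^0\le we^{t_J/4}\le2w$. Taking $w=\delta/2$, monotonicity gives $U_N\ge U_N^w$.

**(iii) Amplification.** Interpolate $U^w$ by applying $\Phi_k$ at the beginning of each step and then following $B$. Let $\mathcal A$ be the event that this path does not hit zero by time $t_N$. After a hit, its law is symmetric. Therefore
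$$\mathbb P(U_N^w>0)=\tfrac12+\tfrac12\mathbb P(\mathcal A),\qquad\mathbb EU_N^w=\mathbb E[U_N^w;\mathcal A].$$
Consider two independent events.

- The path $w+B_t$ stays positive on $[0,t_J]$ and ends above $3$. By reflection, this has probability $\mathbb P(3-w\le B_{t_J}\le3+w)\ge cw$.
- For all $t\ge t_J$, $B_t-B_{t_J}\ge-1-(t-t_J)/6$. This has probability $1-e^{-1/3}$.

On the first event, $U^w$ stays positive until $t_J$ and $U_J^w\ge3$. Since $\frac12\tanh1>\frac13$, induction shows that on both events the path then stays above $2+(t-t_J)/6$. Hence $\mathbb P(\mathcal A)\ge cw$ and $\mathbb EU_N^w\ge cw\,t_N$.

Now average over the orthogonal noise. The law $q_*^x$ gives mass $1/2$ to $\{\langle\cdot,\omega\rangle>0\}$, so $\mathrm{TV}(\mathcal H^x,q_*^x)\ge c\,\mathbb E\delta$. The law $q$ is centered and $\alpha_*t_N/s_N\ge1/4$, so $W_1(q,\mathcal H^x)\ge\alpha_*\mathbb EU_N/s_N\ge c\,\mathbb E\delta$. □

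## D Full Proof of Theorem 3

With $R=1$ we have $a=\|y\|$. The hypotheses give
$$s_0=a^2\sigma_T^2/\|x\|^2\le4a^2/d=o(a),\qquad s_N/d\to\infty.$$

### D.1 Below the threshold

Let $J$ now be the first index with $t_J\ge a$, and put $t=t_J$, $s=s_J$. Both equal $(1+o(1))a$, and eventually $J<N$. All limits below are uniform over starts, denoisers and test functions.

**(i) Gaussian domination.** Write
$$\hat Y_J=\sum_{k<J}\big(h_kv_k+\sqrt{h_k}\,\xi_k\big),\qquad v_k=y/t+\hat m_k(\hat Y_k),\qquad\|v_k\|\le2.$$
Put $\Xi=\sum_{k<J}\sqrt{h_k}\langle v_k,\xi_k\rangle$, so $\mathbb E\Xi^2\le4t$. Under the measure with density $\exp(-\Xi-\frac12\sum h_k\|v_k\|^2)$, the vector $\hat Y_J$ has density $\varphi_t$.

The vector $\hat Y_J$ is within $2t=o(\sqrt{dt})$ of a $\mathcal N(0,tI)$ vector. So for some deterministic $\iota\to0$, the event
$$\mathcal G=\{\Xi\le t^{2/3},\ \|\hat Y_J\|^2\ge(1-\iota)dt\}$$
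has probability $1-o(1)$. On $\mathcal G$, the inverse of the above density is at most $e^{2t+t^{2/3}}$. Since $ds_0/t\le4a$, we also have on $\mathcal G$
$$\log\frac{\varphi_t}{\varphi_s}(\hat Y_J)=\frac d2\log\frac st-\frac{s_0\|\hat Y_J\|^2}{2st}\le\frac{ds_0}{2t}\Big(1-(1-\iota)\frac ts\Big)=o(a).$$
Consequently, every measurable $F\ge0$ satisfies
$$\mathbb E[F(\hat Y_J);\mathcal G]\le e^{(2+o(1))a}\int F\varphi_s. \tag{8}$$

**(ii) Posterior averages have not moved.** For $|f|\le1$ on $B_1$, put $Z_f(z)=\mathbb E[f(X)e^{\langle z,X\rangle-s\|X\|^2/2}]$. Then $p_s=Z_1\varphi_s$ and $\mathbb E_{\pi_{s,z}}f=Z_f/Z_1$.

Under $\varphi_s$, the mean of $Z_f$ is $\mathbb E_qf$. With $X'$ an independent copy of $X$, its variance is
$$\mathbb E\big[f(X)f(X')(e^{s\langle X,X'\rangle}-1)\big]\le s\|\mathbb Ef(X)X\|^2+\tfrac12s^2e^s\,\mathbb E\langle X,X'\rangle^2\le(s+s^2e^s)\varepsilon^3.$$
By (8) and $\limsup a/\ell<1$,
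$$\mathbb E\big[(Z_f(\hat Y_J)-\mathbb E_qf)^2;\mathcal G\big]\le e^{(3+o(1))a-3\ell}\to0.$$
In particular $Z_1(\hat Y_J)\to1$ in probability. Since $|Z_f/Z_1|\le1$, it follows that
$$\mathbb E\big|(Z_f/Z_1)(\hat Y_J)-\mathbb E_qf\big|\to0. \tag{9}$$

**(iii) The remaining run is accurate.** On $\{Z_1\ge1/2\}$ we have $\varphi_s\le2p_s$. So (8) gives
$$\mathbb E\big[\mathcal L_J(\hat Y_J);\ \mathcal G,\ Z_1(\hat Y_J)\ge\tfrac12\big]\le2e^{(2+o(1))a-2\ell}\to0.$$
Also $(1+t)\mathsf D\le C\ell\mathsf D\to0$. Since total variation is at most $1$, Lemma 5 gives $\mathbb E\,\mathrm{TV}(\hat K_J(\hat Y_J),K_J(\hat Y_J))\to0$.

We have $\mathbb E\|\hat Y_J\|+s=o(s_N)$, so Lemma 2 gives $\mathbb E\,W_1(\mathcal H_{J,\hat Y_J},\pi_{s,\hat Y_J})\to0$. Combine this with (9) for 1-Lipschitz $f$ with $f(0)=0$. Kantorovich duality proves part (i). □

### D.2 Above the threshold

Fix $\delta\in(0,1/2)$ with $(1-2\delta)^3\liminf a/\ell>1$. Put $\omega=x/\|x\|$ and define
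$$\hat m_k(z)=\begin{cases}\omega,&\langle z,\omega\rangle\ge(1-\delta)(a+t_k),\\ m_{s_k}(z),&\text{otherwise.}\end{cases}$$

For uniform $\omega$, the spherical cap bound gives $\mathbb E_\omega\,q(\langle X,\omega\rangle>\delta)\le e^{-d\delta^2/2}$. Also $\mathbb E_\omega\mathbb E_q|\langle X,\omega\rangle|\le d^{-1/2}$. By Markov's inequality, a $1-o(1)$ fraction of directions satisfy
$$q(\langle X,\omega\rangle>\delta)\le e^{-d\delta^2/4},\qquad\mathbb E_q|\langle X,\omega\rangle|\le d^{-1/4}.$$
Fix such a direction.

**(i) The loss is small.** Eventually $s_0\le\delta a$. If $\langle X,\omega\rangle\le\delta$ and $Y_{s_k}$ lies in the modified half-space, then $\langle W_{s_k},\omega\rangle\ge(1-2\delta)(a+s_k)$. Moreover,
$$\frac{(a+s_k)^2}{2s_k}\ge\max\{2a,s_k/2\}\ge2(1-2\delta)a+\delta t_k.$$
Since $\|\Delta_k\|\le2$, the loss is at most
$$4t_Ne^{-d\delta^2/4}+4e^{-2(1-2\delta)^3a}\sum_kh_ke^{-\delta(1-2\delta)^2t_k}.$$
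Because $t_{k+1}\le1+2t_k$, the sum is bounded by a constant depending only on $\delta$. Both terms are $o(\varepsilon^2)$, so Assumption 3 eventually holds.

**(ii) The output is far from the data.** Let $B$ be the Brownian motion driving the sampler along $\omega$. With probability $1-e^{-2\delta^2a}$, we have $B_t\ge-\delta(a+t)$ for all $t$. On that event, induction shows that $\hat Y_k$ stays in the modified half-spaces and $\langle\hat Y_k,\omega\rangle=a+t_k+B_{t_k}$.

The output's coordinate along $\omega$ therefore tends to $1$ in probability. Testing with $v\mapsto|\langle v,\omega\rangle|$ gives $W_1(q,\mathcal H^x)\ge1-o(1)$. □

## E Proofs of the Corollaries

**Corollary 1.** For OU, $\eta_T\lesssim e^{-T}$ and $s_0\lesssim e^{-2T}$. Each of $\sigma_*^2$, $1-\alpha_*$ and $1/s_N$ is $O(r_{\min})$. Substitute these into (3) and (4), and use $c_q\le R^2$. □

**Corollary 2(a).** We have $q(B_R^c)\le\Upsilon/R^2\le1/2$. So the training marginals $p_s^R$ of $q_R$ satisfy $p_s^R\le2p_s$. Let $m_s^R$ be the denoiser of $q_R$. Then
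$$(m_s-m_s^R)(Y_s)=\mathbb E\big[(X-m_s^R(Y_s))\mathbf 1_{\|X\|>R}\mid Y_s\big].$$
Jensen's inequality gives $\|m_s-m_s^R\|_{L^2(p_s^R)}^2\le8\Upsilon$. Projection onto $B_R$ does not increase the distance to $m_s^R$, so Minkowski's inequality gives the stated loss. Resampling $X$ from $q_R$ whenever $\|X\|>R$ costs at most $\mathbb E[2\|X\|;\|X\|>R]\le2\Upsilon/R$. □

**Corollary 2(b).** For OU, $\eta_r=1/(2\sinh r)$ and $s=(\coth r-1)/2$. In the original coordinates, one step from $v$ at time $r$ has the following Gaussian law under (1) and under Euler–Maruyama, respectively:
$$\mathcal N\Big(\frac{\sinh(r-h)}{\sinh r}v+\frac{\sinh h}{\sinh r}\hat m,\ \frac{2\sinh h\,\sinh(r-h)}{\sinh r}I\Big),\qquad\mathcal N\Big((1-h\coth r)v+\frac h{\sinh r}\hat m,\ 2hI\Big).$$
Here $h\coth r\le3/8$. The means differ by at most $Ch^2(\|v\|+R)$. The variance ratio lies in $[1/2,2]$ and equals $1+O(h\coth r)$. So the one-step KL divergence is at most
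$$Cdh^2\coth^2r+Ch^3(\|v\|^2+R^2).$$
Under (1) the state is $\hat Y_k/\eta_r$, whose second moment is at most $C(\|x\|^2+R^2+d)$. Sum over the steps, use $\sum h\coth^2r\le T+1/r_{\min}$, and apply Pinsker's inequality.

The bound on $\kappa$ follows from $h_k/s_k=(e^{2h}-1)/(1-e^{-2(r-h)})\le Ch/r_{\min}$. Finally, projection onto $B_R$ fixes $q$ and contracts $W_1$, and $W_1\le2R\,\mathrm{TV}$ for laws on $B_R$. □

**Corollary 3.** The kernel taking $\bar X_{r_{\min}}$ to the posterior of $X$ maps $q_*^x$ to $q^x$ for every $x$. Hence $\mathrm{TV}(q_*^x,q_*^{x'})\ge\mathrm{TV}(q^x,q^{x'})$. With $F$ as in Lemma 1,
$$\mathrm dq^x/\mathrm dq=1+F-\mathbb E_qF+O(\bar b^2)$$
uniformly on $B_R$. Subtract the same expansion for $x'$. The terms in $\|X\|^2$ cancel, leaving $\eta_T\langle x-x',X-\mu_q\rangle+O(\bar b^2)$. Integrate the absolute value, and apply (2) at both starts. □
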